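# Curvature and the Detection of Jumps in Conditional Fréchet Variances

Claude

*Autonomous unpublished manuscript*

### Sharp Minimax Rates for Manifold-Valued Outcomes

**Abstract.** Jump tests for object-valued outcomes are calibrated through the conditional Fréchet variance, which must be estimated without knowing the conditional mean. For scalar outcomes, differencing two neighboring observations removes the mean. This article finds the replacement for differencing on convex regions of Riemannian manifolds and proves that it is optimal. The replacement uses $q+1$ neighbors, where $q$ is the largest number of distinct eigenvalues of the Hessian of a Fréchet function. I derive the exact minimax rate for the conditional variance and the detection boundary for jumps. When the mean is rough, the exponent strictly decreases with $q$. The index equals one only in flat spaces. It equals the dimension for spheres, hyperbolic spaces, and covariance matrices with the affine-invariant metric. Curvature therefore creates a curse of dimensionality in the outcome that is absent for the mean. Above a sharp smoothness threshold, which does not depend on the geometry, the variance can be estimated as if the mean were known.

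## 1 Introduction

Outcomes in regression discontinuity designs increasingly take the form of compositions, shapes, or covariance matrices. Their center is described by the conditional Fréchet mean and their spread by the conditional Fréchet variance. Because the variance is a real number, it carries much of the available inference (Dubey and Müller, 2019).

Van Dijcke (2025) uses it to test the hypothesis that neither the mean nor the variance jumps at a cutoff. His null distribution rests on a central limit theorem in the spirit of Fan and Yao (1998): the variance is estimated as well as if the mean were known. The proof assumes that the whole conditional distribution is twice differentiable, and it makes the error in the mean negligible relative to the error in the variance. He attributes the latter requirement to the loss of the algebraic cancellations of Euclidean space.

On the real line these cancellations are powerful. Half the squared difference of two neighbors estimates the variance, with a bias that depends only on how far the mean moves between them. The variance can thus be estimated much more accurately than the mean (Wang et al., 2008; Shen et al., 2020). Does a curved space have such a cancellation? And how small a jump can be detected when only the mean and the variance are assumed to be regular?

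This article answers both questions for convex regions of Riemannian manifolds. A cancellation always exists. It involves $q+1$ observations, where $q$ is an integer determined by the geometry. Suppose there are $k$ covariates, the mean has smoothness $\alpha\le1$, and the variance has smoothness $\beta$. I show that the minimax error for the variance at a point is of exact order

$$
\epsilon_n=\max\Big\{n^{-1/A},\; n^{-(q+1)/(A+qB)}\Big\},\qquad A=2+\frac k\beta,\quad B=\frac{k}{2\alpha}. \tag{1}
$$

The first term is the rate with a known mean. It dominates exactly when

$$\alpha\ge\alpha^*:=k/(4+2k/\beta).$$

Below this threshold each value of $q$ gives a different exponent, and the Euclidean rate is attainable if and only if the space is flat. In contrast, the rate for the mean is $r_n=n^{-\alpha/(2\alpha+k)}$ on every manifold. Together, $r_n$ and $\epsilon_n$ form the detection boundary for Van Dijcke's null hypothesis.

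The results add to three literatures. The first is variance estimation with an unknown mean, studied by Hall and Carroll (1989), Fan and Yao (1998), and Wang et al. (2008). The closest work is Shen et al. (2020), whose random-design rate for scalar outcomes is (1) with $q=k=1$. I adopt their design class, their idea of smoothing over unusually close observations, and their use of a design with gaps in a lower bound. Aronow and Lopatto (2026) and Dobriban et al. (2026) treat smoother means with several covariates. All of these papers concern scalar outcomes.

The second is Fréchet regression (Petersen and Müller, 2019). Recent work recovers the Euclidean rates for conditional means (Schötz, 2026; Im and Kurisu, 2026) and develops inference under smooth conditional densities (Miyazaki and Im, 2026). Chang and Hu (2026) show that curvature changes leading minimax constants for manifold-valued functional data. Here it changes the exponent.

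The third is higher-order bias correction. Estimating polynomial corrections from independent observations is the principle behind Robins et al. (2008), Newey and Robins (2018), and Bonhomme et al. (2026), and both of my estimators use it. The new step is to identify the lowest polynomial degree that the geometry permits, and to prove that this degree limits every estimator.

Section 2 defines the index and the estimators, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplement.

## 2 Setup and Motivation

### 2.1 Conditional Fréchet Means and Variances

Let $\Omega$ be a compact convex region of a smooth $p$-dimensional Riemannian manifold with distance $d$. Assumption G below gives the precise conditions. For $o,y\in\Omega$ put

$$
f_o(y)=d^2(y,o),\qquad g_o(y)=\log_o y,\qquad H_o(y)=\tfrac12\operatorname{Hess}_o d^2(y,\cdot).
$$

For a signed measure $\sigma$, write $f_o(\sigma)$, $g_o(\sigma)$, $H_o(\sigma)$ for the integrals. The Fréchet mean $m(P)$ of a law $P$ minimizes $o\mapsto f_o(P)$, and the Fréchet variance $V(P)$ is the minimum value.

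Let $P_x$ be the law of $Y\in\Omega$ given $X=x\in\mathbb R^k$, and write $m(x)=m(P_x)$ and $V(x)=V(P_x)$. The cutoff is the origin, which may lie on the boundary of the support of $X$. The target is $V(0)$. A jump problem consists of two such problems, one for each side.

### 2.2 The Index and Motivating Settings

Let $\mathcal L_o$ be the linear span of the symmetric operators $H_o(y)$, $y\in\Omega$. It contains $H_o(o)=I$. Define

$$
q_o=\max_{H\in\mathcal L_o}\#\{\text{distinct eigenvalues of }H\},\qquad q=\max_{o\in\Omega}q_o .
$$

**Proposition 2.1.** *Under Assumption G:*

*(a) $q=1$ if and only if the curvature vanishes on $\Omega$.*

*(b) $q=p$ if no sectional curvature vanishes at some interior point of $\Omega$.*

*(c) $q=p$ for positive definite matrices with the affine-invariant metric.*

**Example 2.2 (Compositions).** Square roots map a composition with $p+1$ parts to the sphere $\mathbb S^p$. A convex region of diameter less than $\pi/2$ has $q=p$. For six-part compositions such as the work-from-home shares in Van Dijcke (2025), pairs must be replaced by groups of six.

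**Example 2.3 (Networks and covariance matrices).** Graph Laplacians and covariance matrices with the Frobenius metric have $q=1$. With the affine-invariant metric, $3\times3$ covariance matrices have $q=6$. The choice of metric thus affects the attainable rate.

### 2.3 A Replacement for the Squared Difference

Regard the determinant as a polynomial on $\mathcal L_o$. Let $D_o$ be the product of its distinct irreducible factors, normalized by $D_o(I)=1$. Lemma A.2 shows that $D_o$ has degree $\ell=q_o$ and that $D_o^\sharp(H)=D_o(H)H^{-1}$ is a polynomial in $H$. Hence

$$
\Phi_o(f,g,H)=fD_o(H)-g^\top D_o^\sharp(H)g
$$

is a homogeneous polynomial of degree $\ell+1$. A homogeneous polynomial $F$ of degree $j$ has a unique symmetric multilinear form $\widetilde F$ with $\widetilde F(a,\dots,a)=F(a)$, namely

$$
\widetilde F(a_1,\dots,a_j)=\frac1{j!}\sum_{\emptyset\ne\mathcal S\subseteq\{1,\dots,j\}}(-1)^{j-|\mathcal S|}F\Big(\sum_{i\in\mathcal S}a_i\Big). \tag{2}
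$$

For outcomes $Y_0,\dots,Y_\ell$, let $a_i=(f_o(Y_i),g_o(Y_i),H_o(Y_i))$ and define

$$
\psi=(\ell+1)\,\widetilde\Phi_o(a_0,\dots,a_\ell),\qquad W_i=\widetilde D_o\big(H_o(Y_j):j\ne i\big). \tag{3}
$$

In a flat space, $\psi=d^2(Y_0,Y_1)$ and $W_0=W_1=1$. When $\ell=p$, $\psi$ is $p+1$ times the mixed discriminant of the bordered Hessians

$$\begin{pmatrix}f_o(Y_i)&g_o(Y_i)^\top\\ g_o(Y_i)&H_o(Y_i)\end{pmatrix}.$$

**Proposition 2.4 (Cancellation).** *Under Assumption G there are constants $c,C>0$, depending only on $\Omega$, such that $|\psi|\le C$ and $c\le W_i\le C$. If the $Y_i$ are independent with Fréchet means $m_i$ and variances $V_i$, then*

$$
\Big|E\Big[\psi-\sum_iW_iV_i\Big]\Big|\le C\max_{i,j}d^2(m_i,m_j)+C\max_i d^3(o,m_i).
$$

*If $q=1$, the last term can be omitted.*

The laws of the $Y_i$ need not be close to each other. Only their means must be.

### 2.4 Estimators

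**Pilot.** Let $\hat m(x)$ be the sample Fréchet mean of the outcomes with $|X_i-x|\le r_n^{1/\alpha}$, rounded to a fixed finite $r_n$-net of $\Omega$. If there are no such outcomes, use a fixed point of the net. On $\mathbb R^k$, $|\cdot|$ is the maximum norm.

**Cluster estimator.** Let $b$ and $h$ be the largest integer powers of two not exceeding $\epsilon_n^{1/\beta}$ and $\min\{n^{-1/k},\epsilon_n^{1/(2\alpha)}\}$, respectively. Compute the pilot from the first half of the sample. Tile $[-b,b]^k$ by cubes $Q$ of side $h$ with centers $x_Q$. Call a cube *full* if it contains at least $q+1$ observations from the second half.

In a full cube, list these observations in sample order as $(X_{Qi},Y_{Qi})$, $i\ge0$. Compute $\psi_Q$ and $W_{Qi}$ from (3), using $o_Q=\hat m(X_{Q0})$ and the first $q_{o_Q}+1$ outcomes. Let $U(x)$ list the monomials in $x/b$ of degree less than $\beta$, beginning with the constant. If $\beta=\infty$, set $U=1$. Solve

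$$
\sum_{Q\text{ full}}U(x_Q)\Big\{\psi_Q-\sum_iW_{Qi}\,U(X_{Qi})^\top\hat\theta\Big\}=0. \tag{4}
$$

The estimator $\hat V$ is the first entry of $\hat\theta$, truncated to $[0,\operatorname{diam}^2\Omega]$. It is zero if the system is singular.

**Corrected residuals.** A second construction allows ordinary scalar smoothers to be used above the threshold. Split the sample into four folds of equal size, up to rounding. Put $J=\lceil\log^6n\rceil$ and $\gamma=J^{-2/3}$. For observation $i$, compute $o=\hat m(X_i)$ from the next fold in cyclic order. In each of the two remaining folds, start at $u=0$ and apply the stochastic approximation step

$$u\leftarrow u+\gamma\{g_o(Y_j)-H_o(Y_j)u\}$$

once for each of the $J$ nearest neighbors $X_j$ of $X_i$, in sample order. Call the two results $u_i$ and $u_i'$, and set

$$
Z_i=f_o(Y_i)-g_o(Y_i)^\top(u_i+u_i')+u_i^\top H_o(Y_i)u_i'. \tag{5}
$$

## 3 Main Results

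### 3.1 Assumptions

Fix $\alpha\in(0,1]$, $\beta\in(0,\infty]$, $L>0$, and $C_X\ge4^k$.

**G (Geometry).** $\Omega$ is compact and is the closure of its nonempty interior. Any two of its points are joined by a unique minimizing geodesic, which lies in $\Omega$. The function $d^2$ is smooth near $\Omega\times\Omega$, and $H_o(y)\succeq\lambda I$ for some $\lambda>0$ and all $o,y\in\Omega$.

This holds for compact convex bodies in Hadamard manifolds, for convex bodies of diameter less than $\pi/2$ in the unit sphere, and for small closed balls in any manifold.

**L1 (Sampling and design).** The pairs $(X_i,Y_i)$, $i\le n$, are i.i.d. The density of $X$ is at most $C_X$. Its support $\mathcal X\subseteq[-1,1]^k$ contains the origin, and $\Pr(|X-x|\le t)\ge t^k/C_X$ for $x\in\mathcal X$ and $0<t\le1$.

**L2 (Mean).** $d(m(x),m(x'))\le L|x-x'|^\alpha$ on $\mathcal X$.

**L3 (Variance).** Some polynomial $\pi$ of degree less than $\beta$ satisfies $|V(x)-\pi(x)|\le L|x|^\beta$ on $\mathcal X$. For $\beta=\infty$, the assumption is that $V$ is constant, and $1/\beta=0$.

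Let $\mathcal P$ be the set of laws of $(X,Y)$ satisfying L1–L3. Condition L3 is the Taylor class familiar from regression discontinuity analysis (Armstrong and Kolesár, 2018). Apart from its mean and variance, $P_x$ may depend on $x$ in any measurable way, and the lower bounds use this freedom. They do not conflict with results that assume a smooth conditional law.

### 3.2 The Minimax Rate

**Theorem 3.1.** *Under Assumption G there are constants $c,C>0$ such that, for all large $n$,*

$$
c\,\epsilon_n\le\inf_{\check V}\sup_{\mathcal P}E|\check V-V(0)|\le\sup_{\mathcal P}E|\hat V-V(0)|\le C\epsilon_n ,
$$

*where the infimum is over all estimators.*

The rate has a simple explanation. There are about $nb^k(nh^k)^q$ full cubes. Smaller cubes reduce the bias $h^{2\alpha}$, but groups of $q+1$ close observations become scarce faster than pairs do. As $q$ grows, the second term of (1) tends to $n^{-2\alpha/k}$. For $k=1$ this is the fixed-design term of Wang et al. (2008).

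The table gives the rate for a constant variance and $k/\alpha=8$, for instance a Lipschitz mean with eight covariates.

| Outcome space | $q$ | Minimax error |
|---|---|---|
| Flat, any dimension | 1 | $n^{-1/3}$ |
| Region of $\mathbb S^2$ | 2 | $n^{-3/10}$ |
| Region of $\mathbb S^5$ | 5 | $n^{-3/11}$ |
| $3\times3$ covariances, affine-invariant | 6 | $n^{-7/26}$ |

The general lower bound uses a design with gaps and, for finite $\beta$, a variance that need not be smooth away from the cutoff. With a scalar running variable on a sphere or a hyperbolic space, neither feature is needed.

**Theorem 3.2.** *Let $k=1$, and let $\Omega$ satisfy G with $p\ge2$ and constant nonzero curvature. The lower bound of Theorem 3.1 remains valid if $X$ is known to be uniform on $[0,1]$ and $V$ is required to be $\beta$-Hölder with constant $L$ on all of $[0,1]$ (constant if $\beta=\infty$).*

### 3.3 The Detection Boundary for Jumps

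Suppose that independent samples of size $n$ are observed on the two sides of the cutoff, each from a law in $\mathcal P$. Write $m_\pm$ and $V_\pm$ for the values at the cutoff. Consider

$$
H_0:\ m_+=m_-\ \text{and}\ V_+=V_-,\qquad H_1:\ d(m_+,m_-)\ge a_n\ \text{or}\ |V_+-V_-|\ge a_n'.
$$

**Corollary 3.3.** *Assume G. If $a_n/r_n\to\infty$ and $a_n'/\epsilon_n\to\infty$, some test has worst-case errors of both types tending to zero. If either ratio tends to zero, the sum of the two worst-case errors has limit inferior at least one for every sequence of tests.*

### 3.4 Inference as if the Mean Were Known

Let $Z_i^*=d^2(Y_i,m(X_i))$ be the infeasible squared residual.

**Theorem 3.4.** *Assume G, L1, and L2. For any weights $w_1,\dots,w_n$ that depend only on $X_1,\dots,X_n$,*

$$
\sum_iw_i(Z_i-Z_i^*)=o_p(\|w\|_2)+O_p\Big(\|w\|_1\big\{r_n^3+(n^{-1}\log^6n)^{2\alpha/k}\big\}\Big).
$$

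*If $\alpha>\alpha^*$, the term in braces is $o(n^{-1/A})$.*

By Theorem 3.1, no estimator attains the known-mean rate when $\alpha<\alpha^*$. The threshold is therefore sharp.

For the usual discontinuity design, take $k=1$ and $\beta=2$. Let $w_i$ be the local linear weights at the cutoff, with bandwidth $b_n$ and a nonnegative, continuous, compactly supported kernel that is positive at zero. On each side put $\bar V=\sum_iw_iZ_i$ and $\hat s^2=\sum_iw_i^2(Z_i-\bar V)^2$.

**Corollary 3.5.** *Assume G and L1–L3 on both sides, with $\alpha>1/5$. Suppose that $\operatorname{var}(Z^*\mid X=x)$ is bounded away from zero, $nb_n\to\infty$, and $nb_n^5\to0$. If $V_+=V_-$, then*

$$
\frac{(\bar V_+-\bar V_-)^2}{\hat s_+^2+\hat s_-^2}\xrightarrow{d}\chi_1^2 .
$$

On manifolds, the chi-squared calibration of the variance comparison in Van Dijcke (2025) thus remains available, after correcting the residuals, for means that are nowhere differentiable.

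## 4 Conclusion

Differencing has a counterpart on curved outcome spaces, and the number of observations it needs determines the minimax rate for the conditional Fréchet variance. Geometry does not affect the smoothness at which an unknown mean starts to be costly. It determines the size of the cost below that point.

The results do not cover singular spaces such as trees, or adaptation to unknown smoothness. They also leave open the case $\alpha>1$, which can improve the rate only when $k>4$.

---

# Supplement

Constants $c,C>0$ may change from line to line and do not depend on $n$ or on the law in $\mathcal P$. Throughout, $n$ is large and $\Lambda$ satisfies $H_o(y)\preceq\Lambda I$ on $\Omega\times\Omega$.

## A Geometry and Algebra

**Lemma A.1.** *Every law $P$ on $\Omega$ has a unique Fréchet mean $m$. Uniformly in $P$ and $y,o,\omega\in\Omega$, with $u=\log_o\omega$,*

$$
\lambda\, d(o,m)\le|g_o(P)|\le\Lambda\, d(o,m),\qquad 0\le f_o(P)-V(P)\le\Lambda\, d^2(o,m), \tag{A1}
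$$

$$
d^2(y,\omega)=f_o(y)-2g_o(y)^\top u+u^\top H_o(y)u+O(|u|^3), \tag{A2}
$$

$$
|g_o(P)-H_o(P)u|\le C\{|u|^2+d(\omega,m)\}, \tag{A3}
$$

$$
V(P)=f_o(P)-g_o(P)^\top H_o(P)^{-1}g_o(P)+O(d^3(o,m)). \tag{A4}
$$

*Proof.* The function $o\mapsto f_o(P)$ has gradient $-2g_o(P)$ and Hessian $2H_o(P)$. It is strictly convex, so it has a unique minimizer $m$. Optimality along the geodesic to $y$ gives $g_m(P)^\top g_m(y)\le0$. Integrating in $y$ gives $g_m(P)=0$, even if $m$ is on the boundary. Integrating the Hessian along the geodesic from $m$ to $o$ gives (A1).

Taylor's theorem and compactness give (A2). They also show that the gradient of $u\mapsto f_{\exp_ou}(P)$ is $-2\{g_o(P)-H_o(P)u\}+O(|u|^2)$. By the chain rule and (A1), this gradient is $O(d(\omega,m))$, which proves (A3).

For (A4), take $\omega=m$, integrate (A2), and complete the square. The leftover term $(g-Hu)^\top H^{-1}(g-Hu)$ is $O(|u|^4)$ by (A3). ∎

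**Lemma A.2.** *(a) $D_o$ is homogeneous of degree $q_o$. If $K\in\mathcal L_o$ is invertible, then $t\mapsto D_o(H+tK)$ has $q_o$ distinct roots for all $H$ outside a proper algebraic subset of $\mathcal L_o$.*

*(b) $D_o^\sharp$ is a homogeneous polynomial of degree $q_o-1$. Both $D_o$ and $D_o^\sharp$ are bounded on bounded sets, uniformly in $o$.*

*(c) $\widetilde D_o(H_1,\dots,H_{q_o})\ge\lambda^{q_o}$ whenever $H_i\in\mathcal L_o$ and $H_i\succeq\lambda I$ for all $i$.*

*Proof.* Factors of a homogeneous polynomial are homogeneous. Let $\ell=\deg D_o$. The polynomials $D_o$ and $\det$ have the same complex zeros.

(a) Take $K$ as the last basis vector of $\mathcal L_o$. Then $D_o/D_o(K)$ is monic of degree $\ell$ in the last coordinate. It has no repeated factor, so its discriminant in that coordinate is a nonzero polynomial. This gives $\ell$ distinct roots for generic $H$. For $K=-I$ the roots are the eigenvalues of $H$, so $\ell=q_o$.

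(b) Write $D_o(tI-H)=\sum_{j=0}^\ell(-1)^jc_j(H)t^{\ell-j}$. Here $c_j$ is homogeneous of degree $j$, $c_0=1$, and $c_\ell=D_o$. The set of roots is the spectrum of $H$, so $|c_j(H)|\le\binom\ell j\|H\|^j$. Since $H$ is diagonalizable, this polynomial in $t$ annihilates $H$. Rearranging gives

$$D_o(H)I=H\sum_{j<\ell}(-1)^{\ell-1-j}c_j(H)H^{\ell-1-j}.$$

The sum is $D_o^\sharp(H)$.

(c) I use the inequality of Gårding (1959). Let $D$ be homogeneous of degree $\ell$ with $D(I)>0$, and suppose that $t\mapsto D(tI-H)$ has only real roots for every $H$. If all these roots are positive for each of $H_1,\dots,H_\ell$, then $\widetilde D(H_1,\dots,H_\ell)\ge\prod_iD(H_i)^{1/\ell}$. The hypotheses hold for $D_o$. Each $D_o(H_i)$ is a product of $\ell$ eigenvalues of $H_i$ and so is at least $\lambda^\ell$. ∎

Let $R_u$ be the Jacobi operator at $o$, so that $e^\top R_ue$ is the sectional curvature of the plane spanned by $e$ and $u$, multiplied by $|e\wedge u|^2$. It is symmetric, $R_uu=0$, and $e^\top R_ue=u^\top R_eu$. The Jacobi equation gives the standard expansion

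$$
H_o(\exp_ou)=I-\tfrac13R_u+O(|u|^3). \tag{A5}
$$

In particular, $R_u\in\mathcal L_o$ when $o$ is an interior point.

**Proof of Proposition 2.1.** (a) If $q=1$, every $R_u$ at an interior point is a multiple of $I$. Since $R_uu=0$, it vanishes. Conversely, if the curvature vanishes, Jacobi fields are affine and $H_o(y)=I$.

(b) Suppose that $q_o<p$ at an interior point. Take $H\in\mathcal L_o$ with $q_o$ distinct eigenvalues, and let $E$ be an eigenspace of dimension at least two. The compression of each $R_u$ to $E$ is scalar. Otherwise, by first-order perturbation theory, $H+tR_u$ would have more distinct eigenvalues for small $t\neq0$.

Thus $u^\top R_eu=e^\top R_ue$ does not depend on the unit vector $e\in E$, and so neither does $R_e$. For orthonormal $e,e'\in E$ we get $R_ee'=R_{e'}e'=0$. Hence a sectional curvature vanishes at $o$.

(c) By homogeneity, take $o$ to be the identity matrix. There $R_eu=-\frac14[e,[e,u]]$. If $q_o<p$, the space $E$ above consists of commuting matrices, which we may take to be diagonal. The operator $R_e$ multiplies the $(i,j)$ entry by $-(e_{ii}-e_{jj})^2/4$. The square of a linear functional is constant on the unit sphere of $E$ only if the functional vanishes. So $E$ contains only multiples of the identity, a contradiction. ∎

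**Proof of Proposition 2.4.** The bounds on $\psi$ and $W_i$ follow from (2) and Lemma A.2.

Let $P_i$ be the law of $Y_i$. The multilinear form of $fD_o(H)$ is $(\ell+1)^{-1}\sum_if_i\widetilde D_o(H_j:j\ne i)$. Multilinearity and independence therefore give

$$
E\Big[\psi-\sum_iW_iV_i\Big]=(\ell+1)\widetilde\Phi_o(\bar a_0,\dots,\bar a_\ell),\qquad \bar a_i=\big(f_o(P_i)-V_i,\ g_o(P_i),\ H_o(P_i)\big).
$$

By (2) and homogeneity, it suffices to bound $\Phi_o$ at the average of the $\bar a_i$ over a nonempty subset. Let $\bar P$ and $\bar v$ be the corresponding averages of the $P_i$ and the $V_i$. By (A4), this value of $\Phi_o$ is

$$
D_o(H_o(\bar P))\big\{V(\bar P)-\bar v+O(d^3(o,m(\bar P)))\big\}.
$$

By (A1),

$$0\le V(\bar P)-\bar v\le f_{m_0}(\bar P)-\bar v\le\Lambda\max_id^2(m_0,m_i),$$

$$d(o,m(\bar P))\le|g_o(\bar P)|/\lambda\le C\max_id(o,m_i).$$

This proves the inequality.

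If $q=1$, all the $H_o(y)$ equal $I$ and (A2) is exact. Hence $\psi=d^2(Y_0,Y_1)$ and $f_\omega(P)=V(P)+d^2(\omega,m(P))$. Applying the last identity twice gives $E\psi=V_0+V_1+d^2(m_0,m_1)$. ∎

## B The Upper Bound

**Lemma B.1.** *Let the pilot use a fixed fraction of the sample, and let $x\in\mathcal X$. Its window contains at least $cr_n^{-2}$ points, except with probability at most $\exp(-cr_n^{-2})$. Conditionally on any design with that many points in the window, $E\,d^j(\hat m(x),m(x))\le C_jr_n^j$ for each $j\ge1$.*

*Proof.* By L1 the expected count is at least $cnr_n^{k/\alpha}=cr_n^{-2}$, and Chernoff's bound applies. By (A1), the error before rounding is at most $\lambda^{-1}$ times the norm of the average of $g_{m(x)}(Y_i)$ over the window. The summands are bounded and conditionally independent. By (A1) and L2, their means have norm at most $\Lambda Lr_n$. Hoeffding's inequality gives the moment bound. ∎

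Since $\Omega$ is bounded, the moment bound also holds unconditionally.

**Proof of the upper bound in Theorem 3.1.**

*Step 1: Orders of magnitude.* Put $N=(b/h)^k(nh^k)^{q+1}$.

- If $B\le A$, then $\epsilon_n=n^{-1/A}$ and $nh^k\asymp1$, so $N\asymp n\epsilon_n^{A-2}$.
- If $B>A$, then $h^k\asymp\epsilon_n^B=o(1/n)$, so $N\asymp n^{q+1}\epsilon_n^{A-2+qB}$.

In both cases

$$
N\asymp\epsilon_n^{-2},\qquad h^{2\alpha}\le\epsilon_n,\qquad h/b\to0. \tag{B1}
$$

If $q\ge2$, the exponent of $1/n$ in $\epsilon_n$ is at most $3/(A+2B)\le3/(2+2B)$ in both cases. Since $r_n=n^{-1/(2+2B)}$, this gives

$$
r_n^3\le\epsilon_n\qquad(q\ge2). \tag{B2}
$$

*Step 2: The design matrix.* A cube of probability $\pi_Q\le C_Xh^k\le C_X/n$ is full with probability of order $(n\pi_Q)^{q+1}$. The $(2b/h)^k$ cubes have total probability at least $b^k/C_X$. Hence those with $\pi_Q\ge ch^k$ cover a fixed fraction of $[-b,b]^k$.

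A polynomial of bounded degree with unit coefficient vector has squared integral bounded below on every subset of $[-1,1]^k$ of a given positive measure. This follows from compactness, because the zero set of such a polynomial is null. Since $h/b\to0$, the matrix $G=\sum_{Q\text{ full}}U(x_Q)U(x_Q)^\top$ therefore satisfies $cNI\preceq EG\preceq CNI$.

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so the indicators of fullness have nonpositive covariances. Thus $\operatorname{var}(a^\top Ga)\le CN$ for every unit vector $a$. The entries of $G$ are linear combinations of finitely many such forms. By Chebyshev's inequality, outside an event of probability $C/N$ we have $cNI\preceq G\preceq CNI$. In particular, at most $CN$ cubes are then full.

The matrix of the system (4) is then

$$
\Gamma=\sum_{Q\text{ full}}\Big(\sum_iW_{Qi}\Big)U(x_Q)U(x_Q)^\top+O(Nh/b).
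$$

Since $W_{Qi}\ge c$, it follows that $\|\Gamma^{-1}\|\le C/N$, whatever the outcomes.

*Step 3: The error.* Write $\pi(x)=U(x)^\top\theta$, so that the first entry of $\theta$ is $V(0)$. By L3, $|V-\pi|\le L\epsilon_n$ on $\mathcal X\cap[-b,b]^k$. Put $\xi_Q=\psi_Q-\sum_iW_{Qi}V(X_{Qi})$. On the good event of Step 2,

$$
|\hat\theta-\theta|\le\frac CN\Big|\sum_{Q\text{ full}}U(x_Q)\xi_Q\Big|+C\epsilon_n .
$$

Given the first half of the sample and the design of the second half, the $\xi_Q$ are independent and bounded. By Proposition 2.4, their means are at most $C\{h^{2\alpha}+d^3(o_Q,m(X_{Q0}))\}$ in absolute value. The good event depends only on the second half, so Lemma B.1 gives

$$
E|\hat V-V(0)|\le C\big(N^{-1/2}+h^{2\alpha}+r_n^3\,1\{q\ge2\}+\epsilon_n+N^{-1}\big).
$$

By (B1) and (B2), this is $O(\epsilon_n)$. ∎

## C The Lower Bounds

The number of distinct eigenvalues is lower semicontinuous, and hence so is $o\mapsto q_o$. We may therefore fix an interior point $o$ with $q_o=q$. I drop the subscript $o$.

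### C.1 A family of laws

The first lemma shows that the Hessian can be varied in a sufficiently rich way while the mean and the variance stay fixed.

Let $\mathcal Z$ be the span of the vectors $(1,f(y),g(y),H(y))$, $y\in\Omega$. Let $\mathcal K=\{K:(0,0,0,K)\in\mathcal Z\}$. Choose a finite set $\Omega_0\subset\Omega$ whose vectors span $\mathcal Z$. Enlarge it to contain $o$ and the points $\exp_o(\pm u_j)$ for a basis of short tangent vectors $u_j$.

**Lemma C.1.** *There are a law $P_*$ with support $\Omega_0$ and mean $o$, and an operator $K\in\mathcal K$, such that $H(P_*)^{-1}K$ has $q$ distinct eigenvalues.*

*Proof.* Evaluate at $y=\exp_o(tu)$ and differentiate zero, one, and two times at $t=0$. By (A5),

$$
(1,0,0,I),\qquad(0,0,u,0),\qquad(0,|u|^2,0,-R_u/3)\quad\text{belong to }\mathcal Z. \tag{C1}
$$

The second of these shows that $\sigma\mapsto H(\sigma)$ maps the signed measures on $\Omega_0$ with $g(\sigma)=0$ onto $\mathcal L$. The strictly positive measures form a nonempty open subset of that domain. Their image is therefore an open cone $\mathcal C\subset\mathcal L$. Its closure contains $I$, as one sees by placing most of the mass at $o$. Each such measure, once normalized, has mean $o$. It thus suffices to find $H\in\mathcal C$ and $K\in\mathcal K$ such that $H^{-1}K$ has $q$ distinct eigenvalues.

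*Case 1: $R_e=0$ for some unit vector $e$.* Then $(0,1,0,0)\in\mathcal Z$, and (C1) gives $\mathcal L=\mathcal K+\mathbb RI$. Some $K\in\mathcal K$ therefore has $q$ distinct eigenvalues. Take $H\in\mathcal C$ close to $I$.

*Case 2: $R_e\ne0$ for all unit vectors $e$.* Let $K\in\mathcal K$ have maximal rank, and suppose that $Ke=0$ for a unit vector $e$. Then $e^\top K'e=0$ for every $K'\in\mathcal K$. Otherwise the compression of $K+tK'$ to $\operatorname{range}(K)\oplus\mathbb Re$ would be invertible for small $t\ne0$, contradicting maximality.

By (C1), we may take $K'=R_u-|u|^2R_e$. This gives $u^\top R_eu=e^\top R_ue=0$ for all $u$, a contradiction. So $K$ is invertible. By Lemma A.2(a), there is $H\in\mathcal C$ for which $\det(H+tK)$ has $q$ distinct roots. Their negative reciprocals are eigenvalues of $H^{-1}K$. ∎

Put $v=V(P_*)$ and $H_*=H(P_*)$. By (C1) and the choice of $\Omega_0$, there are signed measures $\sigma_K$, $\sigma_u$, $\sigma_f$ on $\Omega_0$, each of total mass zero, whose values of $(f,g,H)$ are

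$$(0,0,K),\qquad(0,u,0),\qquad(1,0,H(\sigma_f)),$$

respectively. Choose $\sigma_u$ to be linear in the tangent vector $u$.

For small $(t,u,s)$, consider the law $P_*+t\sigma_K+\sigma_u+s\sigma_f\ge P_*/2$. By the implicit function theorem, its mean and variance are smooth in $(t,u,s)$. At the origin, the derivative of the variance in $s$ is $f(\sigma_f)=1$. We can therefore solve smoothly for $s=s(t,u,\tau)$ so that the variance is exactly $v+\tau$. Denote the resulting law by $P[t,u,\tau]$.

By (A1), the distance from its mean to $o$ is of exact order $|u|$. In particular, $s(t,0,\tau)=\tau$. Then (A4) gives

$$
s(t,u,\tau)=\tau+u^\top(H_*+tK)^{-1}u+O\big(|u|^2(|u|+|\tau|)\big). \tag{C2}
$$

Let $\mu_1,\dots,\mu_q$ be distinct eigenvalues of $H_*^{-1/2}KH_*^{-1/2}$, with unit eigenvectors $e_1,\dots,e_q$. For $z\in\mathbb R^q$, put $u(z)=\sum_jz_jH_*^{1/2}e_j$. For $|t|\le t_0$ with $t_0$ small, and for bounded $z$ and $\tau$, (C2) becomes

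$$
s_{\delta,\tau}(t,z):=\delta^{-2}s\big(t,\delta u(z),\delta^2\tau\big)=\phi(t,z)+\tau+O(\delta),\qquad \phi(t,z)=\sum_{j=1}^q\frac{z_j^2}{1+t\mu_j}. \tag{C3}
$$

### C.2 Moment matching

**Lemma C.2.** *There are a finite set $\Theta\subset[-t_0,t_0]\times\mathbb R^q$ and a constant $\tau_0>0$ with the following property. For every small $\delta>0$ there are distributions $\rho_0$ and $\rho_{\tau_0}$ on $\Theta$ such that the two mixtures*

$$
M_\tau^{(j)}=\sum_{(t,z)\in\Theta}\rho_\tau(t,z)\,P[t,\delta u(z),\delta^2\tau]^{\otimes j},\qquad\tau\in\{0,\tau_0\},
$$

*coincide for $j\le q$ and have squared Hellinger distance at most $C^j\delta^4$ for every $j$.*

*Proof.* *Step 1.* No nonzero polynomial in $(t,z,s)$ of degree at most $q$ vanishes on the graph $s=\phi(t,z)$. To see this, consider

$$
s\prod_j(1+t\mu_j)-\sum_jz_j^2\prod_{l\ne j}(1+t\mu_l). \tag{C4}
$$

Its two coefficients as a polynomial in $s$ are coprime. Indeed, the $\mu_j$ are distinct, so for $\mu_j\ne0$ the second coefficient does not vanish identically at $t=-1/\mu_j$. By Gauss's lemma, (C4) divides every polynomial that vanishes on the graph. Its degree is $q+1$, since it contains the monomial $st^q$ if no $\mu_j$ is zero, and $z_j^2t^{q-1}$ if $\mu_j=0$.

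*Step 2.* Give $t$ weight zero, each $z_j$ weight one, and $s$ weight two. Take all monomials of degree at most $q$ and weight at least two, and substitute $s=\phi$. By Step 1, the resulting functions are linearly independent. They remain so on $T\times\mathbb R^q$ for some finite set $T\subset[-t_0,t_0]$.

Add the functions $1\{t=t'\}$ and $z_j1\{t=t'\}$ for $t'\in T$ and $j\le q$. These are homogeneous in $z$ of degree zero or one, while the others are homogeneous of degree at least two. The enlarged family is therefore linearly independent on $T\times\mathbb R^q$, and hence on some finite subset $\Theta$.

*Step 3.* The linear map that sends $\rho\in\mathbb R^\Theta$ to the integrals of this family is onto. By (C3), substituting $s_{\delta,\tau}$ for $\phi$ perturbs the map by $O(\delta+\tau)$. So for small $\delta$ and $\tau\ge0$, there is a vector $\rho_\tau$ within $O(\delta+\tau)$ of the uniform distribution whose perturbed integrals equal the unperturbed integrals of the uniform distribution. It is positive. It has mass one because the indicators belong to the family. Fix a small $\tau_0>0$.

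*Step 4.* We have

$$P[t,\delta u(z),\delta^2\tau]=P_*+t\sigma_K+\delta\sigma_{u(z)}+\delta^2s_{\delta,\tau}\,\sigma_f.$$

The density of its $j$-fold product relative to $P_*^{\otimes j}$ is a polynomial of degree at most $j$ in $(t,z,s_{\delta,\tau})$, with coefficients free of $\tau$. If $j\le q$, every monomial has the same expectation for $\tau=0$ and $\tau=\tau_0$.

For any $j$, this is still true of the monomials of weight zero or one. The remaining terms sum to at most $C^j\delta^2$ in absolute value. Both mixture densities are at least $2^{-j}$, which gives the Hellinger bound. ∎

### C.3 Indistinguishable regression models

**Proposition C.3.** *For every $\eta>0$ there is $c>0$ such that the following holds for large $n$. There are two priors on $\mathcal P$ whose induced laws of the sample are within $\eta$ in total variation, such that $(m(0),V(0))=(o,v)$ under the first and $(m(0),V(0))=(o,v')$ under the second, where $v'\ge v+c\epsilon_n$. The same holds with $(o,v')$ replaced by $(o',v)$, where $d(o,o')\ge cr_n$.*

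*Proof.* Let $c_0>0$ be a small constant, and let $b$ and $h$ be as in Section 2.4.

*The mean.* Take $X$ uniform on $[0,1]^k$ and a unit vector $e$. Compare $P_x\equiv P_*$ with

$$P_x=P[0,c_0(r_n-|x|^\alpha)_+e,0].$$

Both models lie in $\mathcal P$. The squared Hellinger distance between the samples is at most $Cc_0^2nr_n^{2+k/\alpha}=Cc_0^2$.

*The variance when $B\le A$.* With the same design, compare $P_x\equiv P_*$ with

$$P_x=P[0,0,c_0\epsilon_n1\{|x|\le b\}].$$

Assumption L3 holds with a constant polynomial if $c_0\le L$. The squared Hellinger distance is at most $Cc_0^2nb^k\epsilon_n^2\le Cc_0^2$.

*The variance when $B>A$.* Here $nh^k\to0$. Let $X$ be uniform on the union of the cells

$$h(\mathbf j+[0,\tfrac12]^k),\qquad\mathbf j\in\{0,\dots,h^{-1}-1\}^k.$$

Its density is $2^k$, and a ball of radius $t\le1$ about a support point has probability at least $(t/4)^k$. So L1 holds.

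Put $\delta^2=c_0\epsilon_n$. For $\tau\in\{0,\tau_0\}$, let $P_x$ be constant on each cell, as follows.

- On the cell containing the origin, use $P[0,0,\delta^2\tau]$.
- On every other cell in $[0,b)^k$, use $P[t,\delta u(z),\delta^2\tau]$, with $(t,z)$ drawn from $\rho_\tau$ independently across cells.
- On the remaining cells, use $P_*$.

All means are within $C\delta$ of $o$, distinct cells are at least $h/2$ apart, and $\delta\le C\sqrt{c_0}\,h^\alpha$. So L2 holds for small $c_0$. The variance equals $v+\delta^2\tau$ for $|x|<b$ and $v$ elsewhere, so L3 holds as well. If $\beta=\infty$, then $b=1$ and the variance is constant.

The design has the same law under both priors. Given the design, the outcomes in different cells are independent, and squared Hellinger distance is subadditive over products. A given cell contains exactly $j$ observations with probability at most $(nh^k)^j$. By Lemma C.2 and (B1), the squared Hellinger distance between the two laws of the sample is at most

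$$
2nh^k+(b/h)^k\,\delta^4\sum_{j>q}(Cnh^k)^j\le o(1)+CN\delta^4\le o(1)+Cc_0^2 .
$$

The first term accounts for the cell at the origin. In all three cases, a small enough $c_0$ makes the total variation distance at most $\eta$. ∎

**Proof of the lower bound in Theorem 3.1.** Apply Proposition C.3 with $\eta=1/2$. The two Bayes risks of any estimator sum to at least $(v'-v)(1-\eta)\ge c\epsilon_n/2$. ∎

**Proof of Corollary 3.3.** Reject if $d(\hat m_+(0),\hat m_-(0))>a_n/2$ or $|\hat V_+-\hat V_-|>a_n'/2$. By Lemma B.1, Theorem 3.1, and Markov's inequality, both errors are at most $C(r_n/a_n+\epsilon_n/a_n')$.

For the converse, use $P_x\equiv P_*$ on one side and the relevant pair of priors from Proposition C.3 on the other. The first prior is supported on $H_0$ and, for large $n$, the second on $H_1$. The errors therefore sum to at least $1-\eta$, and $\eta$ is arbitrary. ∎

### C.4 Proof of Theorem 3.2

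Here $q=p$. Let $\varphi$ be a smooth function with values in $[0,1]$, with $\varphi(0)=1$ and $\varphi=0$ on $[1,\infty)$. If $\beta=\infty$, let $\varphi\equiv1$ instead. When $B\le A$, replace the indicator in the proof of Proposition C.3 by $\varphi(x/b)$. Assume from now on that $B>A$, and put $\delta^2=c_0\epsilon_n$.

*Step 1: Two base laws.* Fix a small radius $\rho$. Let $P_{S,z}$ be the law of $\exp_o(\rho\theta)$, where the unit vector $\theta$ has density $1+\theta^\top S\theta+z^\top\theta$ relative to the uniform law. Here $S$ is symmetric with trace zero, and $\|S\|,|z|\le1/4$.

In constant curvature $\kappa\neq0$,

$$H(\exp_o\rho\theta)=aI+(1-a)\theta\theta^\top,\qquad a=\sqrt\kappa\rho\cot(\sqrt\kappa\rho)\ne1.$$

Integration gives

$$
f(P_{S,z})=\rho^2,\qquad g(P_{S,z})=\rho z/p,\qquad H(P_{S,z})=a_0I+a_1S,
$$

where $a_0=a+(1-a)/p$ and $a_1=2(1-a)/\{p(p+2)\}\ne0$.

Fix a diagonal $S$ with distinct entries $S_j$. For a small $c>0$, choose $z^0$ and $z^1$ with

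$$(z_j^1)^2-(z_j^0)^2=c\Big/\prod_{l\ne j}(S_j-S_l).$$

For any function $F$, the two values of $z^\top F(S)z$ then differ by $c$ times the divided difference of $F$ at $S_1,\dots,S_p$. This is zero for polynomials of degree at most $p-2$, and nonzero for $F(x)=1/(a_0+a_1x)$. By (A4) and the implicit function theorem, for $\iota\in\{0,1\}$ and small $\eta$,

$$
V(P_{S,\eta z^\iota})=\rho^2-\eta^2v_\iota(\eta),\qquad v_\iota\text{ smooth},\quad v_0(0)\ne v_1(0).
$$

*Step 2: Random rotations.* Let $O_0,O_1,\dots$ be independent Haar elements of $SO(p)$. For $x=(j+t)h$ with $t\in[0,1]$, put

$$
O(x)=\exp\{t\log(O_{j+1}O_j^{-1})\}\,O_j,
$$

using a measurable skew-symmetric logarithm of norm at most $\pi$. This path is $(\pi/h)$-Lipschitz. Its law is unchanged when it is multiplied on the right by a fixed rotation.

Under prior $\iota$, let $P_x$ be the image of $P_{S,\delta\varphi(x/b)z^\iota}$ under the rotation $O(x)$ about $o$. Rotations are isometries of a ball about $o$, so they preserve the variance and rotate the mean.

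Hence $V(x)$ is nonrandom, and its $j$-th derivative is bounded by $C_j\delta^2b^{-j}$ for each $j\ge1$. Its $\beta$-Hölder constant is thus at most $Cc_0$. The mean stays within $C\delta$ of $o$ and is $(C\delta/h)$-Lipschitz, so its $\alpha$-Hölder constant is at most $C\sqrt{c_0}$. For small $c_0$, both priors are supported on the required class. Their values of $V(0)$ differ by an amount of exact order $\delta^2$.

*Step 3: Joint densities.* At $j$ fixed design points, the joint density of the directions is

$$
E\prod_{i=1}^j\big\{1+\theta_i^\top O(x_i)SO(x_i)^\top\theta_i+\delta\varphi(x_i/b)\,\theta_i^\top O(x_i)z\big\},
$$

evaluated at $z=z^\iota$. This is a polynomial of degree at most $j$ in $(S,z)$. By right invariance of the path, it is invariant under $SO(p)$.

Weyl's first fundamental theorem (Weyl, 1939) states that the invariant tensors of $SO(p)$ are spanned by products of inner products and at most one determinant. Contract such a tensor with copies of $S$ and $z$. A determinant contributes zero if two of its slots are joined by a power of the symmetric matrix $S$. Otherwise it contains $p$ vectors $S^lz$, which must have distinct exponents. It then has total degree greater than $p$, and degree $p\ge2$ in $z$. All other factors have the form $\operatorname{tr}S^l$ or $z^\top S^lz$.

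If $j\le p$, only traces and factors $z^\top S^lz$ with $l\le p-2$ occur, so the two densities agree. For every $j$ there is no term linear in $z$, so they differ by at most $C^j\delta^2$. Both are at least $2^{-j}$. Their squared Hellinger distance is therefore at most $C^j\delta^41\{j>p\}$.

*Step 4: Summation.* Call a maximal string of consecutive occupied intervals $[lh,(l+1)h)$ a *run*. Different runs involve disjoint sets of the $O_l$, so their outcomes are independent given the design. A run with no point in $[0,b]$ has the same law under both priors.

A run with $j$ points has length at most $jh$. The expected number of such runs with a point in $[0,b]$ is thus at most

$$nb\binom n{j-1}(2jh)^{j-1}\le nb(Cnh)^{j-1}.$$

Since $nh\to0$, the total squared Hellinger distance is at most $C\delta^4nb(nh)^p\le Cc_0^2$. The conclusion follows as for Theorem 3.1. ∎

## D Oracle Equivalence

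**Proof of Theorem 3.4.** It suffices to treat the sum over one fold. Put $\bar h=C(J/n)^{1/k}$ with $C$ large. By L1, Chernoff's bound, and a union bound, the following hold with probability tending to one for all $i$:

- the neighbors used for $X_i$ lie within $\bar h$ of it;
- at most $CJ$ design points lie within $2\bar h$ of $X_i$;
- the pilot window at $X_i$ contains at least $cr_n^{-2}$ points.

Condition on such a design, and let $\rho_i=d(\hat m(X_i),m(X_i))$. By Lemma B.1, $\sum_i|w_i|\rho_i^3=O_p(\|w\|_1r_n^3)$. By the same lemma with a high moment, $\max_i\rho_i^2\le\gamma$ with probability tending to one. Condition also on a pilot fold with this last property.

Fix $i$ and let $o=\hat m(X_i)$. Put $u^*=\log_om(X_i)$, $\zeta(y)=g_o(y)-H_o(y)u^*$, $e=u_i-u^*$, and $e'=u_i'-u^*$. By (5) and (A2),

$$
Z_i-Z_i^*=\Delta_i+O(\rho_i^3),\qquad\Delta_i=-\zeta(Y_i)^\top(e+e')+e^\top H_o(Y_i)e'.
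$$

By (A3), $|E\zeta(Y_i)|\le C\rho_i^2$. Likewise, $|E\zeta(Y_j)|\le C\nu_i$ for each neighbor, where $\nu_i=\rho_i^2+\bar h^\alpha$.

Number the neighbors in one fold as $Y_{(1)},\dots,Y_{(J)}$. The error of the recursion satisfies

$$
e_j=\{I-\gamma H_o(Y_{(j)})\}e_{j-1}+\gamma\zeta(Y_{(j)}),\qquad e_0=-u^*.
$$

The matrix in braces has norm at most $1-\gamma\lambda$, so $|e_j|\le C$. Independence of $Y_{(j)}$ and $e_{j-1}$ gives

$$
|Ee_j|\le(1-\gamma\lambda)|Ee_{j-1}|+C\gamma\nu_i,
$$

$$
E|e_j|^2\le(1-\gamma\lambda)E|e_{j-1}|^2+C\gamma(\gamma+\nu_i^2).
$$

Since $\gamma J\ge\log^2n$, we obtain $|Ee|\le C\nu_i$ and $E|e|^2\le C\gamma$. The same holds for $e'$, and $e$, $e'$, and $Y_i$ are independent.

Let $\bar\Delta_i$ be the expectation of $\Delta_i$ given the other folds. The preceding bounds yield

$$
E\Delta_i^2\le C\gamma,\qquad E\bar\Delta_i^2\le C\gamma^2,\qquad|E\bar\Delta_i|\le C(\rho_i^4+\bar h^{2\alpha}).
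$$

The terms $\Delta_i-\bar\Delta_i$ are centered and uncorrelated, so their weighted sum has variance at most $C\gamma\|w\|_2^2$. The terms $\bar\Delta_i$ and $\bar\Delta_l$ are independent unless $|X_i-X_l|\le2\bar h$. Hence

$$
\operatorname{var}\Big(\sum_iw_i\bar\Delta_i\Big)\le CJ\gamma^2\|w\|_2^2=CJ^{-1/3}\|w\|_2^2 .
$$

Both fluctuations are $o_p(\|w\|_2)$. The remaining terms are bounded by $C\sum_i|w_i|(\rho_i^3+\bar h^{2\alpha})$, which proves the expansion.

Finally, $\alpha>\alpha^*$ means $B<A$. Then $2\alpha/k=1/B>1/A$ and, since $A\ge2$, also $3/(2+2B)>1/A$. ∎

**Proof of Corollary 3.5.** By L1 and the polynomial bound in Step 2 of Section B, the local linear design matrix is nondegenerate with probability tending to one. Hence $\max_i|w_i|=O_p(1/(nb_n))$, $\|w\|_1=O_p(1)$, and $\|w\|_2^2$ is of exact order $1/(nb_n)$ in probability.

By L3, $\sum_iw_iV(X_i)-V(0)=O_p(b_n^2)=o_p(\|w\|_2)$. Here $\alpha^*=1/5$ and $n^{-2/5}=o_p(\|w\|_2)$, so Theorem 3.4 gives

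$$
\bar V-V(0)=\sum_iw_i\{Z_i^*-V(X_i)\}+o_p(\|w\|_2).
$$

Given the design, the terms in braces are independent, centered, and bounded. Lindeberg's theorem applies with variance $s^2=\sum_iw_i^2\operatorname{var}(Z_i^*\mid X_i)\asymp\|w\|_2^2$.

The preceding proof also gives $\sum_iw_i^2(Z_i-Z_i^*)^2=o_p(\|w\|_2^2)$. Together with Chebyshev's inequality, the consistency of $\bar V$, and the continuity of $V$ at zero, this shows that $\hat s^2/s^2\to1$ in probability. The two sides are independent, and the result follows. ∎
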